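\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\AVC}{\mathrm{AVC}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\loss}{loss}

\title{Adversarial VC-dimension of Neural Networks\\ and the Parity of the Dual Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-time attacks on neural networks are usually modeled by letting an adversary move each input within an $\ell_p$ ball. For a single sign neuron, the choice of $p$ has no effect on the adversarial VC-dimension. We ask whether the same is true of networks, and show that it already fails with two hidden neurons. For any fixed number $k\ge2$ of hidden neurons, the adversarial VC-dimension is linear in the input dimension $d$ if and only if the dual exponent $p/(p-1)$ is an even integer. For every other $p\in[1,\infty]$ it is $\Omega(d\log d)$. We then determine its order at every width $2\le k\le d$ whenever the dual exponent is an integer or infinite. In particular, it is $\Theta(dk^2)$ against an $\ell_2$ adversary and $\Theta(dk^2\log(2d/k))$ against an $\ell_1$ or $\ell_\infty$ adversary.
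\end{abstract}

\section{Introduction}
A neural network that classifies natural data well can often be fooled by a small, deliberate change to its input \cite{goodfellow,carlini}. The size of the change is commonly measured in an $\ell_p$ norm, and theoretical work tends to treat the exponent $p$ as a modeling detail. Cullina et al.\ \cite{cullina} justified this for halfspaces in $\R^d$, whose adversarial VC-dimension is $d+1$ for every $p$. Qi and Wilder \cite{qi} built on that result to state a bound for networks of sign neurons, again the same for every $p$.

In this paper, we ask which $\ell_p$ adversaries leave the order of the VC-dimension of a small sign network unchanged. The answer depends on the arithmetic of the dual exponent $q$, defined by $1/p+1/q=1$. Call $p$ \emph{exceptional} if $q$ is an even integer, that is, if
$$p\in\{2,\ 4/3,\ 6/5,\ 8/7,\ \dots\}.$$
For one hidden layer of $k$ neurons and a fixed $p$, we prove the following bounds on the adversarial VC-dimension.
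\begin{center}
\begin{tabular}{llll}
\toprule
dual exponent $q$ & examples of $p$ & fixed $k\ge2$ & all $2\le k\le d$\\
\midrule
even integer & $2,\ 4/3$ & $\Theta(d)$ & $\Theta(dk^2)$\\
odd integer or $\infty$ & $\infty,\ 3/2,\ 1$ & $\Theta(d\log d)$ & $\Theta(dk^2\log(2d/k))$\\
any other value & $3,\ 4$ & $\Omega(d\log d)$ & $\Omega(dk^2\log(2d/k))$\\
\bottomrule
\end{tabular}
\end{center}
The ordinary VC-dimension is $O(dk\log k)$ \cite{baum}, so at fixed width the exceptional adversaries are exactly those that preserve its order. Smoothness of the ball does not explain the distinction: the $\ell_4$ ball is bounded by a smooth quartic surface, and $p=4$ is not exceptional. What matters is whether the function $|t|^q$ is a polynomial.

We begin with the learning framework and earlier work. Section 2 proves the upper bounds and the dichotomy at fixed width (Theorem~\ref{thm:fixed}). Section 3 finds the dependence on the width (Theorem~\ref{thm:wide}).

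\subsection{PAC-learning against an $\ell_p$ adversary}
The learner draws labeled examples $(x,y)\in\R^d\times\{\pm1\}$ from an unknown distribution. At test time, the adversary may replace $x$ by any point of $N(x)=x+\epsilon B$, where $\epsilon>0$ and $B=\{u:\|u\|_p\le1\}$. A hypothesis $h$ suffers the loss
$$\loss_h(x,y)=\mathbf 1\big[\exists x'\in N(x):h(x')\ne y\big].$$
The adversarial expected and empirical risks are the averages of this loss over the distribution and over the sample.

\subsection{Corrupted hypotheses and their VC-dimension}
The corrupted version of $h$ outputs $h(x)$ if $h$ is constant on $N(x)$. Otherwise it outputs a symbol $\bot$ that disagrees with both labels \cite{cullina}. Its ordinary classification loss is $\loss_h$. The \emph{adversarial VC-dimension} of a class $\cH$ is the VC-dimension of $\{\loss_h:h\in\cH\}$.

If this dimension is $V\ge1$, then $\Theta((V+\log(1/\delta))/\alpha^2)$ examples are necessary and sufficient, in the worst case over distributions, for all empirical risks to be within $\alpha$ of the expected risks with probability $1-\delta$ \cite{ssbd}. This uniform convergence is what our results measure. Learners that may output hypotheses outside $\cH$ can do without it \cite{mhs}, and their sample complexity is now known to be at most linear in the ordinary VC-dimension \cite{montasser,hanneke}.

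\subsection{Adversarial VC-dimension of halfspaces and of networks}
Qi and Wilder \cite{qi} stated the bound $O(|E|\log|E|)$ for a sign network with edge set $E$. Their argument multiplies the growth functions of the individual corrupted neurons. However, the corrupted outputs of the neurons do not determine the corrupted output of the network. They tell us whether each of two neurons can be switched on, but not whether one perturbation can switch on both. The exponent enters through this joint question. At the end of Section 3 we identify the widths at which their bound holds for $p=1,2,\infty$.

Adversarial Rademacher bounds for networks involve the norms of the weights \cite{yin,awasthi}, which we leave unrestricted. Classes of the kind studied here also arise in strategic classification \cite{trachtenberg,filmus}. The results of Filmus et al.\ \cite{filmus} imply that our dimensions are finite for every $p$. Their explicit bound for semialgebraic neighborhoods is at least cubic in $d$ for our networks. We know of no earlier result in which the order of the adversarial VC-dimension depends on the parity of $q$.

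Several of our tools come from other settings. The upper bound counts sign patterns of polynomials, following Goldberg and Jerrum \cite{gj}. The special role of even exponents is classical in the isometric theory of $L_q$ \cite{rudin,neyman}, and it reappears in subspace sketching \cite{lww}. The independence argument in Lemma~\ref{lem:interp} is a finite form of that phenomenon, and the use of Carath\'eodory's theorem there is as in Ball \cite{ball}. Reading many labels from one real weight is the bit extraction method of Bartlett et al.\ \cite{bmm}.

The work closest to Section 3 is that of Kalmanovich and Kontorovich \cite{kk} on polytopes with a bounded number of vertices. They encode a sequence of words in one parameter of a convex construction and then replicate the construction twice. We follow the same overall plan. Our additional task is to obtain the pieces from an $\ell_p$ ball, which may be smooth and strictly convex, while spending only a constant number of neurons on each.

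\section{Adversarial VC-dimension of Sign Networks of Fixed Width}
\subsection{Define the Network}
Let $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. We reserve $\sign$ for the usual function with $\sign(0)=0$. Our hypotheses are the networks
$$h(x)=\sgn\big(v\cdot\sgn(Ax+b)+v_0\big),\qquad A\in\R^{k\times d},\quad b,v\in\R^k,\quad v_0\in\R,$$
and $\AVC_p(d,k)$ is the adversarial VC-dimension of this class. Rescaling the inputs shows that it does not depend on $\epsilon$, so we set $\epsilon=1$. It is nondecreasing in $d$ and $k$, since extra weights can be set to zero.

Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ are standard basis vectors. Inequalities between vectors are coordinatewise. The letter $B$ denotes the $\ell_p$ unit ball in whichever dimension is being used, and $C,C',C'',C_1,C_2$ are absolute constants.

\subsection{Upper Bound for Integer Dual Exponents}
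In this subsection, $2\le k\le d$ and $q$ is an integer or $\infty$. Put
$$\Lambda_+=\begin{cases}q&q\text{ even},\\ 2qd/k&q\text{ odd},\\ 2d/k&q=\infty.\end{cases}$$
We use three known facts.
\begin{itemize}
\item \emph{Warren's theorem} \cite[Theorem 2]{warren}. Given $J\ge W$ nonzero real polynomials in $W$ variables, of degree at most $\Delta$, the set where none vanishes has at most $(8\ee\Delta J/W)^W$ connected components.
\item \emph{Perron's theorem} \cite{ploski}. Given real polynomials $f_1,\dots,f_{W+1}$ in $W$ variables, of degrees at most $\delta_1,\dots,\delta_{W+1}\ge1$, there is a nonzero real polynomial $P$ of degree at most $\prod_i\delta_i$ with $P(f_1,\dots,f_{W+1})=0$.
\item For $A\in\R^{k\times d}$ of rank $k$, the set $\Sigma(A)=\{\sign(A^\top\lambda):\lambda\ne0\}$ is determined by the signs of the $k\times k$ minors of $A$ \cite[Section 3.5]{om}.
\end{itemize}
If all these minors are nonzero, then $|\Sigma(A)|\le(\ee d/k)^{2k}$. Indeed, a vector in $\Sigma(A)$ has fewer than $k$ zeros, so there are at most $(\ee d/k)^k$ possible zero sets. For each of them, the remaining hyperplanes cut the corresponding subspace into at most $(\ee d/k)^k$ regions.

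Let $\cD$ consist of one fixed $k\times k$ minor if $q$ is even, and of all $k\times k$ minors otherwise. If no minor in $\cD$ vanishes at $A$, call their list of signs the \emph{type} of $A$. The continuous function
$$G(A,c)=\max_{u\in B}\ \min_{j\in[k]}\,(Au+c)_j$$
is positive exactly when one perturbation can make all coordinates of $Au+c$ positive. Our first lemma bounds the algebraic complexity of its zero set.

\begin{lemma}\label{lem:zeros}
For each type there are at most $\Lambda_+^{Ck}$ nonzero polynomials in $(A,c)$, each of degree at most $\Lambda_+^{Ck}$, with the following property. If $A$ has that type and $G(A,c)=0$, then one of the polynomials vanishes at $(A,c)$.
\end{lemma}
\begin{proof}
A \emph{chart} is a polynomial map $(A,z)\mapsto(c(A,z),Y(A,z))\in\R^k\times\R$, where $z\in\R^k$ and $Y(A,0)=0$. It \emph{covers} the pairs $(A,c(A,z))$ with $Y(A,z)=1$.

Consider a chart of degree at most $\delta$. Apply Perron's theorem to its $k+1$ coordinates together with the $dk$ entries of $A$, which have degree one. This gives a nonzero relation $P(A,c,Y)$ of degree at most $\delta^{k+1}$. Since $Y(A,z)-1$ is not the zero polynomial, $P$ remains a relation after all factors $Y-1$ are divided out. Then $P(A,c,1)$ is a nonzero polynomial that vanishes at every covered pair. It therefore suffices to cover the zeros of $G$ by few charts of low degree.

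Let $A$ have the given type and columns $a_1,\dots,a_d$, and suppose $G(A,c)=0$. There is $u\in B$ with $s=Au+c\ge0$. By the minimax theorem, there is a probability vector $\lambda$ with $\lambda\cdot c+\|A^\top\lambda\|_q=0$. Hence
$$0\le\lambda\cdot s=u\cdot A^\top\lambda-\|A^\top\lambda\|_q\le0.$$
As $A$ has rank $k$, we may rescale $\lambda$ to obtain
$$c=s-Au,\qquad \lambda_js_j=0\ \text{ for all }j,\qquad u\cdot A^\top\lambda=\|A^\top\lambda\|_q=1.$$
Put $\sigma=\sign(A^\top\lambda)$. When $q$ is odd, the type leaves at most $(\ee d/k)^{2k}$ possibilities for $\sigma$.

\emph{Case $2\le q<\infty$.} Equality in H\"older's inequality gives $u_i=(a_i\cdot\lambda)^{q-1}$ for even $q$, and $u_i=\sigma_i(a_i\cdot\lambda)^{q-1}$ for odd $q$. Fix the support $S$ of $\lambda$, and also fix $\sigma$ if $q$ is odd. Let $(\lambda_j,s_j)=(z_j,0)$ for $j\in S$ and $(\lambda_j,s_j)=(0,z_j)$ otherwise. Then $c=s-Au$ and $Y=u\cdot A^\top\lambda$ form a chart of degree at most $2q$. We use at most $2^k$ charts for even $q$, and at most $2^k(\ee d/k)^{2k}$ for odd $q$.

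\emph{Case $q=1$.} Here $u_i=\sigma_i$ whenever $\sigma_i\ne0$. So $c+A\sigma$ is a linear combination of vectors $a_i$ and $e_j$ orthogonal to $\lambda$, and therefore of at most $k-1$ of them. Fix $\sigma$ and a choice $w_1,\dots,w_{k-1}$ from the $d+k$ vectors $a_i,e_j$. Use the chart $c=-A\sigma+\sum_{j<k}z_jw_j$, $Y=z_k$. There are at most $(\ee d/k)^{2k}\binom{d+k}{k-1}$ such charts, of degree at most two.

\emph{Case $q=\infty$.} Here $\sign(u_i)\,a_i\cdot\lambda=1$ whenever $u_i\ne0$. So $-c$ is a nonnegative combination of vectors $\pm a_i$ having inner product one with $\lambda$ and vectors $-e_j$ orthogonal to $\lambda$. By Carath\'eodory's theorem for cones, at most $k$ of them suffice. The coefficients of those of the first kind sum to $-c\cdot\lambda=1$. Fix a choice $w_1,\dots,w_k$ from the $2d+k$ vectors $\pm a_i,-e_j$. Use the chart in which $c=-\sum_jz_jw_j$ and $Y$ is the sum of the $z_j$ with $w_j$ of the first kind. There are $\binom{2d+k}{k}$ such charts, of degree at most two.

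In each case, both the number of charts and $\delta^{k+1}$ are at most $\Lambda_+^{Ck}$.
\end{proof}

We can now bound the growth function of the loss class.

\begin{lemma}\label{lem:upper}
$\AVC_p(d,k)=O(dk^2\log\Lambda_+)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $W=(d+1)k$, and fix $m\ge W$ examples $(x_i,y_i)$. The \emph{record} of $(A,b)$ is the set of pairs $(i,\tau)\in[m]\times\{\pm1\}^k$ such that $\sgn(Ax+b)=\tau$ for some $x\in x_i+B$. The losses are determined by the record and by the function that the output neuron computes on $\{\pm1\}^k$. Sauer's lemma leaves at most $2^{(k+1)^2}$ choices for that function.

Choose one representative $(A,b)$ of each record. Let $D_\tau$ be the diagonal matrix with diagonal $\tau$. Let the vector $o_\tau$ have entry $-\eta$ where $\tau_j=1$ and entry $\eta'$ where $\tau_j=-1$. Define
$$G_{i,\tau}(A,b)=G\big(D_\tau A,\ D_\tau(Ax_i+b)+o_\tau\big).$$
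For small $\eta>0$ and any $\eta'>0$, each representative has $G_{i,\tau}>0$ for all pairs in its record. For that $\eta$ and for $\eta'=0$, it has $G_{i,\tau}<0$ for all other pairs, and this persists for small $\eta'>0$. Fix such $\eta$ and $\eta'$. Distinct representatives now give distinct strict sign patterns of the functions $G_{i,\tau}$, and small perturbations preserve these patterns. We may thus assume that every representative has a type.

Fix a type of $A$. It determines the type of each $D_\tau A$. The substitution defining $G_{i,\tau}$ is an invertible affine map of $\R^W$. So Lemma~\ref{lem:zeros} gives at most $m2^k\Lambda_+^{Ck}$ nonzero polynomials in $(A,b)$ whose zero sets contain all zeros of this type of all the $G_{i,\tau}$. Perturb the representatives of this type to avoid these zero sets.

Remove from $\R^W$ these zero sets and those of the minors in $\cD$. On a component containing one of these representatives, the type is constant and no $G_{i,\tau}$ vanishes. The component therefore contains no other representative. By Warren's theorem, there are at most $(\Lambda_+^{C'k}m/W)^W$ representatives of each type. Warren's theorem gives the same bound on the number of types, after repeating minors if necessary.

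If the examples are shattered, it follows that $2^m\le(\Lambda_+^{C''k}m/W)^{2W}$. Thus
$$m/W\le2C''k\log\Lambda_++2\log(m/W),$$
and $m=O(Wk\log\Lambda_+)$.
\end{proof}

\subsection{Linear Images of the $\ell_p$ Ball}
From now on, $p\in[1,\infty]$ is arbitrary. Our lower bounds divide the input coordinates into two groups. One group identifies the example, and the adversary solves a linear system in the other.

\begin{lemma}\label{lem:embed}
Let $M\in\R^{k\times d_1}$ and $\xi_1,\dots,\xi_m\in\R^{d_2}$. Suppose that for every $\omega\in\{0,1\}^m$ there is an affine map $\Phi_\omega:\R^{d_2}\to\R^k$ such that $Mu\ge\Phi_\omega(\xi_i)$ has a solution $u\in B$ exactly when $\omega_i=1$. Then $\AVC_p(d_1+d_2,k)\ge m$.
\end{lemma}
\begin{proof}
By compactness, there is $\gamma>0$ such that each unsolvable system stays unsolvable when its right-hand sides are lowered by $2\gamma$. Choose $T$ so large that $\|\Phi_\omega(\xi_i+u''/T)-\Phi_\omega(\xi_i)\|_\infty\le\gamma$ for all $\omega$, $i$ and $u''\in B$. Take the examples $x_i=(0,T\xi_i)$ with label $-1$.

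Given $\omega$, let the hidden layer compute $\sgn(Mx'-\Phi_\omega(x''/T)+\gamma\mathbf 1)$ on the input $(x',x'')$. Let the output be $+1$ exactly when all hidden neurons output $+1$. A solution $u$ of the $i$th system gives a successful perturbation $(u,0)$ of $x_i$. Conversely, a successful perturbation $(u',u'')$ satisfies $Mu'\ge\Phi_\omega(\xi_i)-2\gamma\mathbf 1$. The loss on the $i$th example is therefore $\omega_i$.
\end{proof}

Taking $d_1=0$ and $\xi_i=e_i$ gives $\AVC_p(d,k)\ge d$. To do better, we need freedom in the shape of $MB$. For $1<p<\infty$ and a matrix $M$ of full row rank, let
$$f_M(z)=\min\{\|u\|_p^p:Mu=z\}.$$
This is the $p$th power of the norm with unit ball $MB$. It is strictly convex because $\|\cdot\|_p^p$ is. The next lemma says that its gradients at $N$ points can be varied independently, using $O(N)$ columns. It is the only source of a restriction on $q$ in our lower bounds.

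\begin{lemma}\label{lem:interp}
Let $1<p<\infty$ and $\nu\ge2$. Let $z_1,\dots,z_N\in\R^\nu$ be pairwise non-parallel Euclidean unit vectors. If $p$ is exceptional, assume $q\ge2N$. Then there is $\eta>0$ with the following property. Whenever $z_i'$ and $\lambda_i$ lie within Euclidean distance $\eta$ of $z_i$ for each $i$, there is a matrix $M$ of full row rank, with $\nu$ rows and at most $\nu(N+1)$ columns, such that
\begin{equation}\label{eq:jet}
f_M(z_i')=\lambda_i\cdot z_i'\qquad\text{and}\qquad f_M(z)\ge f_M(z_i')+p\,\lambda_i\cdot(z-z_i')
\end{equation}
for all $i$ and all $z\in\R^\nu$.
\end{lemma}
\begin{proof}
Let $\psi(t)=|t|^{q-1}\sign(t)$. We first show that
\begin{equation}\label{eq:indep}
\sum_{j=1}^N\psi(a\cdot z_j)\,(a\cdot v_j)=0\ \text{ for all }a\in\R^\nu\qquad\Longrightarrow\qquad v_1=\dots=v_N=0.
\end{equation}
Fix $i$, and suppose first that $q$ is not an even integer. Take $a_0\perp z_i$ with $a_0\cdot z_j\ne0$ for all $j\ne i$. Such vectors are dense in $z_i^\perp$. Along $a=a_0+tz_i$, every term with $j\ne i$ is analytic at $t=0$. Hence so is the $i$th term, which equals
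$$(a_0\cdot v_i)\,\psi(t)+(z_i\cdot v_i)\,|t|^q.$$
A nonzero analytic function is asymptotic to a single monomial on both sides of $0$, and neither $\psi(t)$ nor $|t|^q$ has that property. So $a_0\cdot v_i=0$, and then $z_i\cdot v_i=0$. Varying $a_0$ gives $v_i=0$.

If $q$ is even, then $\psi(t)=t^{q-1}$. For each $j\ne i$, choose $w_j\perp z_j$ with $w_j\cdot z_i\ne0$. The operator $\prod_{j\ne i}\partial_{w_j}^2$, acting in the variable $a$, kills all terms except the $i$th. For $n\ge1$ we have
$$\partial_w\big[(a\cdot z)^n(a\cdot v)\big]=(a\cdot z)^{n-1}(a\cdot v'),\qquad v'=n(w\cdot z)v+(w\cdot v)z.$$
If $w\cdot z\ne0$ and $v'=0$, pairing with $w$ gives $w\cdot v=0$, and then $v=0$. We take $2N-2\le q-1$ derivatives, so the $i$th term survives unless $v_i=0$. This proves \eqref{eq:indep}.

For $\lambda=(\lambda_1,\dots,\lambda_N)$, put $\Psi_\lambda(a)=(\psi(a\cdot\lambda_i)\,a)_{i\in[N]}\in\R^{\nu N}$. Let $Z=(z_i)_i$ and $Z'=(z_i')_i$. By rotational symmetry, the average of $\Psi_Z(a)$ over the Euclidean unit sphere is a positive multiple of $Z$. It follows that $Z$ is interior to the convex cone generated by the vectors $\Psi_Z(a)$. Otherwise, some nonzero linear functional would be nonnegative on this cone and nonpositive at $Z$. By continuity it would vanish on every $\Psi_Z(a)$, contradicting \eqref{eq:indep}.

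Choose finitely many vectors $\Psi_Z(a)$ that span $\R^{\nu N}$ and include $\Psi_Z(e_1),\dots,\Psi_Z(e_\nu)$. Subtracting a small multiple of their sum from $Z$ leaves a point of the cone. Thus $Z=\sum_jc_j\Psi_Z(a_j)$, where all $c_j>0$, the vectors $\Psi_Z(a_j)$ span, and the $a_j$ include $e_1,\dots,e_\nu$. Because of the spanning property, the linear system
$$Z'=\sum_jc_j'\Psi_\lambda(a_j)$$
has a positive solution for all $(\lambda,Z')$ close enough to $(Z,Z)$. This defines $\eta$.

Keep the terms for $e_1,\dots,e_\nu$, and reduce the others to at most $\nu N$ terms by Carath\'eodory's theorem. Let $M$ have the resulting columns $(c_j')^{1/q}a_j$. It has rank $\nu$. Since $\Psi_\lambda$ is positively homogeneous of degree $q$, we have $M\psi(M^\top\lambda_i)=z_i'$ for every $i$.

Finally, put $u=\psi(M^\top\lambda_i)$. As $(p-1)(q-1)=1$, the gradient of $\|\cdot\|_p^p$ at $u$ is $pM^\top\lambda_i$, and $\|u\|_p^p=u\cdot M^\top\lambda_i=\lambda_i\cdot z_i'$. Convexity gives $\|u'\|_p^p\ge\|u\|_p^p+p\lambda_i\cdot(Mu'-z_i')$ for every $u'$, and \eqref{eq:jet} follows.
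\end{proof}

\subsection{Networks with Two Hidden Neurons}
We use Lemma~\ref{lem:interp} to write a long binary string along the boundary of a planar body. The weights on each pair of identifying coordinates then rotate the examples to the required part of the string.

\begin{lemma}\label{lem:two}
Let $L,D\ge1$ be integers and $n=2^L$. If $p$ is exceptional, assume $q\ge2n^2$. Then $\AVC_p(4n^2+2D,\,2)\ge DL$.
\end{lemma}
\begin{proof}
Let $N=Ln\le n^2$, and let $\chi\in\{0,1\}^N$ be the concatenation of all binary words of length $L$. Put $\theta=\pi/(2N+2)$ and $z_j=(\cos j\theta,\sin j\theta)$ for $j\in[N]$. These vectors have positive coordinates. We construct $M$, with two rows and at most $4n^2$ columns, such that $Mu\ge z_j$ has a solution in $B$ exactly when $\chi_j=1$.

For $1<p<\infty$, apply Lemma~\ref{lem:interp} with $z_j'=z_j$. Take $\lambda_j=(1-\eta)z_j$ if $\chi_j=1$, and $\lambda_j=(1+\eta)z_j$ if $\chi_j=0$. In the first case $f_M(z_j)<1$, so $z_j\in MB$. In the second case, \eqref{eq:jet} gives $f_M(z)\ge1+\eta$ for every $z\ge z_j$.

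For $p\in\{1,\infty\}$, let $K$ be the convex hull of the points $\pm z_j$ with $\chi_j=1$. It is a linear image of an $\ell_1$ ball of dimension at most $N$. As a centrally symmetric polygon, it is also a sum of at most $N$ centered segments, and hence a linear image of an $\ell_\infty$ ball of dimension at most $N$. Choose $M$ with $MB=K$. The only point $z\ge z_j$ in the unit disc is $z_j$ itself, and $z_j\in K$ exactly when $\chi_j=1$.

For $i\in[D]$ and $l\in[L]$, let $\xi_{i,l}\in(\R^2)^D$ have $z_l$ in block $i$ and zeros elsewhere. Given a labeling $\omega$, choose $o_i$ with $\omega_{i,l}=\chi_{o_i+l}$ for all $l$. Let $\Phi_\omega$ rotate block $i$ by the angle $o_i\theta$ and add the blocks. Then $\Phi_\omega(\xi_{i,l})=z_{o_i+l}$, and Lemma~\ref{lem:embed} applies.
\end{proof}

The two bounds together classify all exponents.

\begin{theorem}\label{thm:fixed}
Fix $k\ge2$ and $p\in[1,\infty]$, and let $d\to\infty$. If $p$ is exceptional, then $\AVC_p(d,k)=\Theta(d)$. Otherwise $\AVC_p(d,k)=\Omega(d\log d)$, and this order is exact when $q$ is an odd integer or $\infty$.
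\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}, and we always have $\AVC_p(d,k)\ge d$. If $p$ is not exceptional, apply Lemma~\ref{lem:two} with $D=\lfloor d/4\rfloor$ and with $n$ the largest power of two satisfying $8n^2\le d$.
\end{proof}

Theorem~\ref{thm:fixed} also holds for fully connected layered sign networks of any depth whose first hidden layer has $k$ neurons. For the lower bound, the later layers compute a conjunction and pass it on. For the upper bound, they compute one of at most $2^{2^k}$ functions on $\{\pm1\}^k$, which is a constant number.

\section{Extending the lower bound to wider networks}
To match Lemma~\ref{lem:upper} as $k$ grows, each of about $dk$ weights must hold about $k\log(2d/k)$ labels when $p$ is not exceptional. We store $r$ digits in base $n=2^L$ in one real number, and design a convex program whose minimizers reveal the digits. A second stored number fixes a budget so tight that the adversary can only meet it close to a minimizer.

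Let $L\ge1$. We call $n=2^L$ \emph{admissible} in the following two settings. Each has its own notion of a \emph{cost}, which is a convex function on $\R^2$ or $\R^4$.
\begin{itemize}
\item \emph{Polyhedral setting:} $p\in\{1,\infty\}$ or $n=2$. A cost is a maximum of at most $4n^2$ affine functions.
\item \emph{Smooth setting:} $1<p<\infty$ and $n>2$, with $q\ge2n^2$ if $p$ is exceptional. A cost is $f_M$ composed with an affine map, where $M$ has at most $4$ rows and $8n^2$ columns.
\end{itemize}
Fix an admissible $n$ and an integer $r\ge1$. Identify $[n]$ with $\{0,1\}^L$, and write $\bit_l(s)$ for the $l$th bit of $s\in[n]$. Fix distinct Euclidean unit vectors $\alpha_1,\dots,\alpha_n\in\R^2$ with positive coordinates. We start by showing that one cost can look up a value in a table or read a bit.

\begin{lemma}\label{lem:costs}
\emph{(a)} Let $N\le2n$, let $t_1,\dots,t_N\in\R$ be distinct, and let $y_1,\dots,y_N\in\R$. There are a cost $f$ on $\R^2$ and a continuous $g:\R\to\R$ such that $g(t_i)=y_i$ for all $i$, and $g(t)$ is the unique minimizer of $f(t,\cdot)$ for all $t$.

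\emph{(b)} There is a cost $\varphi$ on $\R^4$ such that, for $s\in[n]$ and $l\in[L]$, we have $\varphi(\alpha_s,\alpha_l)<1$ if $\bit_l(s)=1$ and $\varphi(\alpha_s,\alpha_l)>1$ otherwise.
\end{lemma}
\begin{proof}
(a) In the polyhedral setting, let $g$ be a continuous piecewise linear interpolant with breakpoints among the $t_i$. Separating the increases and decreases of its slope gives $g=g_1-g_2$, where $g_1$ and $g_2$ are convex with at most $N+1$ pieces each. Take
$$f(t,y)=\max\{y+2g_2(t),\ 2g_1(t)-y\}=|y-g(t)|+g_1(t)+g_2(t).$$

In the smooth setting, apply Lemma~\ref{lem:interp} with
$$z_i=\lambda_i=\frac{(t_i,0,1)}{\sqrt{1+t_i^2}},\qquad z_i'=\frac{(t_i,\delta y_i,1)}{\sqrt{1+t_i^2}},$$
where $\delta>0$ is small. This is allowed because $N\le n^2$. Put $f(t,y)=f_M(t,\delta y,1)$. This function is continuous and strictly convex, and it tends to infinity with $|y|$, uniformly in $t$. So $f(t,\cdot)$ has a unique minimizer $g(t)$, which is continuous in $t$. The middle coordinate of $\lambda_i$ is zero, so \eqref{eq:jet} and homogeneity give $g(t_i)=y_i$.

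(b) The $nL\le n^2$ unit vectors $z_{s,l}=(\alpha_s,\alpha_l)/\sqrt2$ are pairwise non-parallel. In the polyhedral setting, take
$$\varphi(z)=\eta+\max\{z_{s,l}\cdot z/\sqrt2:\bit_l(s)=0\}$$
with $\eta>0$ small. In the smooth setting, apply Lemma~\ref{lem:interp} with $z_{s,l}'=z_{s,l}$ and $\lambda_{s,l}=(1\mp\eta)z_{s,l}$, using the minus sign when $\bit_l(s)=1$. Take $\varphi(z)=f_M(z/\sqrt2)$.
\end{proof}

Next we combine these costs into one convex program. Its variable $z\in\R^{4r+4}$ consists of
$$t_1,\dots,t_r\in\R,\qquad a_1,\dots,a_r\in\R^2,\qquad \alpha,\beta\in\R^2,\qquad y\in\R^r.$$

\begin{lemma}\label{lem:program}
There are a polytope $Q\subset\R^{4r+4}$ given by $12r+8$ inequalities, a function $F$, and numbers $\theta_w,V_w$ for $w\in\{0,1\}^{r\times L}$, with the following properties. The function $F$ is a positive combination of $3r$ costs, each evaluated on two or four coordinates of $z$. For all $w$, $j\in[r]$ and $l\in[L]$, the value
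\begin{equation}\label{eq:value}
\min\{F(z):z\in Q,\ t_1=\theta_w,\ y=e_j,\ \beta=\alpha_l\}
\end{equation}
is less than $V_w$ if $w_{jl}=1$, and greater than $V_w$ if $w_{jl}=0$.
\end{lemma}
\begin{proof}
\emph{Encoding the digits.} Take $\varphi$ from Lemma~\ref{lem:costs}(b). Choose $\eta>0$ such that, for all $s$ and $l$, the numbers $\varphi(\alpha,\alpha_l)-1$ and $\varphi(\alpha_s,\alpha_l)-1$ have the same sign whenever $\|\alpha-\alpha_s\|_\infty\le2\eta$.

Two uses of Lemma~\ref{lem:costs}(a) give a continuous map $g=(g^1,g^2)$ with $g(s)=\alpha_s$ for $s\in[n]$. Choose $0<\delta<1$ such that $\|g(t)-\alpha_s\|_\infty\le\eta$ on each interval $I_s=[s,s+\delta]$. A third use gives $g^0$ with $g^0(s)=1$ and $g^0(s+\delta)=n+1$ for all $s\in[n]$. By the intermediate value theorem, each $g^0(I_s)$ contains all of $I_1,\dots,I_n$.

Read the rows of $w$ as digits $s_1,\dots,s_r\in[n]$. Working backwards from $j=r$, choose $t_j^w\in I_{s_j}$ with $t_{j+1}^w=g^0(t_j^w)$ for $j<r$. Put $a_j^w=g(t_j^w)$ and $\theta_w=t_1^w$.

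\emph{Weighting the costs.} Write $x=(t_1,\dots,t_r,a_1,\dots,a_r)\in\R^{3r}$, and let $x^w$ be the point just constructed. For each $\mu\ge2$ there are an index $\pi(\mu)<\mu$ and a cost $f_\mu$, both independent of $w$, such that $x^w_\mu$ is the unique minimizer of $f_\mu(x^w_{\pi(\mu)},\cdot)$. Choose $H\ge1$ so that $X=[-H,H]^{3r}$ contains every $x^w$.

Starting from $F_{3r+1}=0$, we define
$$F_\mu(x)=\rho_\mu f_\mu(x_{\pi(\mu)},x_\mu)+F_{\mu+1}(x),\qquad \mu=3r,\dots,2.$$
We choose $\rho_\mu>0$ so that the following statement holds for every $w$:
\begin{quote}
If $x\in X$ agrees with $x^w$ in its first $\mu-1$ coordinates and $\|x-x^w\|_\infty\ge\eta$, then $F_\mu(x)>F_\mu(x^w)$.
\end{quote}
This is vacuous for $\mu=3r+1$. Assume it for $\mu+1$, and let $x$ satisfy the hypothesis for $\mu$. The $f_\mu$ term at $x$ is at least its value at $x^w$. So we only need to consider the compact set of such $x$ with $F_{\mu+1}(x)\le F_{\mu+1}(x^w)$. On this set $x_\mu\ne x_\mu^w$, by the induction hypothesis. The excess of the $f_\mu$ term is therefore bounded below by a positive number there. A large enough $\rho_\mu$ works for all of the finitely many $w$.

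Let $V_w^0$ be the minimum of $F_2$ over the points of $X$ with $t_1=\theta_w$. Call such a point \emph{near} if $\|x-x^w\|_\infty<\eta$, and \emph{far} otherwise. By the statement for $\mu=2$ and compactness, there is $\gamma>0$ such that $F_2\ge V_w^0+\gamma$ at all far points, for every $w$.

\emph{Reading a bit.} Define $Q$ by requiring that all coordinates lie in $[-H,H]$ and that $\|\alpha-a_i\|_\infty\le2H(1-y_i)$ for $i\in[r]$. When $y=e_j$, the latter conditions say only that $\alpha=a_j$. Choose $\rho>0$ with $\rho|\varphi-1|<\gamma$ on $[-H,H]^4$, and put
$$F(z)=F_2(x)+\rho\,\varphi(\alpha,\beta),\qquad V_w=V_w^0+\rho.$$
Consider a feasible point of \eqref{eq:value}. If $x$ is far, then $F>V_w$. If $x$ is near, then $\|\alpha-\alpha_{s_j}\|_\infty\le2\eta$, so $\varphi(\alpha,\beta)<1$ when $w_{jl}=1$ and $\varphi(\alpha,\beta)>1$ when $w_{jl}=0$. Thus $F>V_w$ at every feasible point when $w_{jl}=0$. When $w_{jl}=1$, a point $x$ attaining $V_w^0$ is near, and it gives $F<V_w$.
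\end{proof}

The adversary can carry out this program with only $O(r)$ linear constraints, however large $n$ is.

\begin{lemma}\label{lem:decoder}
There are $d_1\le C_1rn^{10}$, a set $K\subset\R^{d_1}$ cut out of $B$ by at most $C_1r$ non-strict linear inequalities, affine maps $P:\R^{d_1}\to\R^2$ and $R:\R^{d_1}\to\R^{r+2}$, and points $\zeta_w\in\R^2$ for $w\in\{0,1\}^{r\times L}$, such that for all $w,j,l$,
$$\exists u\in K:\ P(u)=\zeta_w,\ R(u)=(e_j,\alpha_l)\qquad\Longleftrightarrow\qquad w_{jl}=1.$$
\end{lemma}
\begin{proof}
Multiply $F$ and all $V_w$ by a common positive factor so that every $V_w\le1$. Let $\gamma>0$ be smaller than every gap between \eqref{eq:value} and $V_w$. We construct $K$, an affine map $u\mapsto(z,v)\in\R^{4r+4}\times\R$, and numbers $v_w$, such that the image $\Gamma$ of $K$ satisfies
\begin{equation}\label{eq:sandwich}
\{z\in Q:F(z)\le V_w-\gamma\}\ \subseteq\ \{z:(z,v_w)\in\Gamma\}\ \subseteq\ \{z\in Q:F(z)\le V_w\}.
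\end{equation}
Lemma~\ref{lem:program} then gives the conclusion with $P=(t_1,v)$, $R=(y,\beta)$ and $\zeta_w=(\theta_w,v_w)$. We count an equation as two inequalities.

\emph{Smooth setting.} By homogeneity, the weights can be absorbed into the affine maps. So $F(z)=\sum_{\mu=1}^{3r}f_{M_\mu}(T_\mu z)$ with each $T_\mu$ affine. Write $u=(v,u_0,u_1,\dots,u_{3r})$ and put $z=Tu_0$, where $T$ is a large scalar. Impose the $O(r)$ linear conditions $z\in Q$ and $M_\mu u_\mu=T_\mu z$. For given $z\in Q$ and $v$, the least possible value of $\|u\|_p^p$ is
$$|v|^p+T^{-p}\|z\|_p^p+F(z).$$
Choose $T$ so that the middle term is at most $\gamma$ on $Q$, and put $v_w=(1-V_w)^{1/p}$. Then \eqref{eq:sandwich} holds, and $d_1=O(rn^2)$.

\emph{Polyhedral setting.} Write $F(z)=\sum_{\mu=1}^{3r}F^\mu(z^\mu)$, where $F^\mu$ is a cost and $z^\mu$ lists the coordinates it uses. Let $[-H,H]^{4r+4}$ contain $Q$. Choose $H'$ larger than all $|V_w|$ and all values of the $|F^\mu|$ on this cube. The polytope
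$$E_\mu=\{(z',h):\|z'\|_\infty\le H,\ F^\mu(z')\le h\le H'\}$$
has dimension at most five and at most $4n^2+9$ facets. It thus has at most $(4n^2+9)^5=O(n^{10})$ vertices. Let $\Pi$ be the polytope of all $(z,v,h_1,\dots,h_{3r})$ with
$$z\in Q,\qquad |v|\le H',\qquad \sum_\mu h_\mu\le v,\qquad (z^\mu,h_\mu)\in E_\mu\ \text{ for all }\mu.$$
Its projection $\Gamma$ to $(z,v)$ satisfies \eqref{eq:sandwich} with $v_w=V_w$. It remains to express $\Pi$ as an affine image of a suitable $K$.

If $n=2$, then $\Pi$ has $O(r)$ coordinates and $O(r)$ defining inequalities. Take $K$ to be a small multiple of $\Pi$ contained in $B$.

If $p\in\{1,\infty\}$, write each $(z^\mu,h_\mu)$ as a convex combination of the vertices of $E_\mu$. Write $(z,v)$ as a convex combination of the vertices of a simplex containing $Q\times[-H',H']$. This uses $O(rn^{10})$ coefficients in $3r+1$ blocks. We require each block to sum to one, the two expressions for each $z^\mu$ to agree, and the first three conditions defining $\Pi$ to hold. These are $O(r)$ linear conditions.

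The ball itself enforces nonnegativity of the coefficients. For $p=\infty$, let the coefficients be $(1+u_i)/2$. For $p=1$, let them be $(3r+1)u_i$, so that the block sums give $\sum_iu_i=1$. In both cases, given the block sums, $u\in B$ holds exactly when all coefficients are nonnegative.
\end{proof}

One copy of $K$ can serve many arrays $w$. We store each point $\zeta_w$ in the weights between one input coordinate and four neurons.

\begin{lemma}\label{lem:memory}
There is an absolute integer constant $C_2$ such that, for every integer $D\ge1$,
$$\AVC_p(C_2rn^{10}+D,\ C_2r)\ge Dr^2L.$$
\end{lemma}
\begin{proof}
Index the examples by $(i,i',j,l)\in[D]\times[r]\times[r]\times[L]$. Give each the vector
$$\xi=(\xi^1,\xi^2,\xi^3)=\big(e_i,\ e_{i'},\ (e_j,\alpha_l)\big)\in\R^D\times\R^r\times\R^{r+2}.$$
A labeling assigns an array $w(i,i')\in\{0,1\}^{r\times L}$ to each pair $(i,i')$. Choose $H$ with $\|P(u)-\zeta_w\|_\infty\le H$ for all $u\in B$ and all $w$. To the inequalities defining $K$, add
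$$R(u)=\xi^3,\qquad \Big\|P(u)-\sum_{a=1}^D\xi^1_a\,\zeta_{w(a,b)}\Big\|_\infty\le H(1-\xi^2_b)\quad\text{for }b\in[r].$$
This gives $O(r)$ linear inequalities in total. The coefficients of $u$ do not depend on the labeling, and the remaining terms are affine in $\xi$.

At the example $(i,i',j,l)$, the conditions with $b\ne i'$ hold automatically, and the condition with $b=i'$ says that $P(u)=\zeta_{w(i,i')}$. By Lemma~\ref{lem:decoder}, the system has a solution in $B$ exactly when $w(i,i')_{jl}=1$. Now apply Lemma~\ref{lem:embed}.
\end{proof}

Choosing $n$, $r$ and $D$ gives the full result.

\begin{theorem}\label{thm:wide}
There are absolute constants $c,C>0$ such that the following hold for all $2\le k\le d$ and all $p\in[1,\infty]$ with dual exponent $q$.
\begin{enumerate}
\item If $q$ is an even integer, then
$$c\,dk^2\log\min\{q,\,2d/k\}\ \le\ \AVC_p(d,k)\ \le\ C\,dk^2\log q.$$
\item For every other $q$,
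$$\AVC_p(d,k)\ \ge\ c\,dk^2\log(2d/k).$$
Moreover, $\AVC_p(d,k)\le C\,dk^2\log(2qd/k)$ if $q$ is an odd integer, and $\AVC_p(d,k)\le C\,dk^2\log(2d/k)$ if $q=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}. For the lower bounds, let $\Lambda=\min\{q,2d/k\}$ if $p$ is exceptional, and $\Lambda=2d/k$ otherwise. Let $n=2^L$ be the largest power of two not exceeding $\max\{2,\Lambda^{1/10}\}$. Then
$$L\ge\tfrac1{20}\log\Lambda\qquad\text{and}\qquad n^{10}\le2^{10}d/k.$$
If $n>2$, we also have $8n^2\le n^{10}\le\Lambda\le d$. In particular, $n$ is admissible.

Put $k_0=2^{11}C_2$. If $k\ge k_0$, take $r=\lfloor k/k_0\rfloor$ and $D=\lfloor d/2\rfloor$. Then $C_2r\le k$ and $C_2rn^{10}\le d/2$. Lemma~\ref{lem:memory} gives $\AVC_p(d,k)\ge Dr^2L=\Omega(dk^2\log\Lambda)$.

If $k<k_0$, it suffices to prove $\AVC_p(d,k)=\Omega(dL)$. For $n=2$ this follows from $\AVC_p(d,k)\ge d$. For $n>2$ it follows from Lemma~\ref{lem:two} with $D=\lfloor d/4\rfloor$.
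\end{proof}

Since the constants do not depend on $p$, the theorem also gives the dependence on the exponent among the exceptional values. For even $q\le2d/k$, the adversarial VC-dimension is $\Theta(dk^2\log q)$.

We can now compare with the bound stated in \cite{qi}. Our networks have $|E|=\Theta(dk)$ edges, so for $2\le k\le d$ that bound reads $O(dk\log d)$. Against an $\ell_2$ adversary it holds exactly when $k=O(\log d)$. Against an $\ell_1$ or $\ell_\infty$ adversary it holds exactly when $k=O(1)$. At $k=d$ it fails for every $p$, since the adversarial VC-dimension is then $\Omega(|E|^{3/2})$.

\section{Conclusion}
We showed that the adversarial VC-dimension of a sign network depends on the exponent of the perturbation norm as soon as there are two hidden neurons. The first layer sees the adversary through the function $\lambda\mapsto\sum_i|a_i\cdot\lambda|^q$, with a maximum of the $|a_i\cdot\lambda|$ in its place when $q=\infty$. For even $q$, this function lies in a space of polynomials whose dimension does not depend on $d$. For every other $q$, additional input coordinates keep adding degrees of freedom. At fixed width, this makes the sample size for uniform convergence of the adversarial risk superlinear in $d$.

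The classification into linear and superlinear growth covers every $p$, but we have no matching upper bound when $q$ is finite and not an integer. The powers in Lemma~\ref{lem:zeros} are then not piecewise polynomial, and the exact order remains open even for $p=4$ and $k=2$. Our lower bounds also use weights of unrestricted precision and examples that are far apart compared with $\epsilon$. It would be useful to know how much of the separation survives when these are limited, and whether it persists for the best learner that must output a network of the given architecture.

\end{document}
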